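\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Optimal Detection Exponents in Balanced Binary\\ Relay Trees Pruned by Random Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary hypothesis testing in a balanced binary relay tree with $N$ identical, conditionally independent, noisy sensors. Messages are single bits, every relay that has data transmits, and each message from level $k$ is lost independently with probability $p_k<1$. We study the total error probability $P_N$ given the failure pattern, conditioned on the fusion center receiving data, and we optimize over all deterministic fusion rules. Let $p_k=p\in(0,1/2)$ and $\gamma^*=\frac12\log_2(2-2p)$. We prove that the best typical value of $\log P_N^{-1}$ is $\Theta(N^{\gamma^*})$ if the rules may depend on the failure pattern, and $N^{\gamma^*}/(\log N)^{\Theta(1)}$ if they are fixed in advance. Thus ignorance of the pattern costs only a power of $\log N$, and this cost is unavoidable. Up to polylogarithmic factors, we also find the smallest probability of missing the target $2^{-N^\gamma}$ for $0<\gamma<\gamma^*$, and the smallest average error probability, which is $N^{\log_2(2p)}$. Finally, rules fixed in advance typically attain the failure-free rate $\log P_N^{-1}=\Theta(\sqrt N)$ if $p_k=O(k^{-s})$ with $s>1$. The known condition for this rate, which concerns the average error under likelihood-ratio fusion, requires $p_k$ to vanish doubly exponentially.
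\end{abstract}

\section{Introduction}

Consider $N$ sensors that report on a binary hypothesis to a fusion center through a tree of relays. Each relay compresses what it hears into a short message for its parent. A basic question of \emph{distributed detection} is how quickly the error probability at the fusion center can be made to decrease with $N$, and how much of this performance remains when parts of the network fail.

In the parallel architecture \cite{Tenney} and in trees of bounded height \cite{Tay1}, the decrease is exponential in $N$. Tay \emph{et al.}~\cite{Tay2} analyze failures in the bounded-height setting.

Trees of unbounded height behave differently. In the balanced binary relay tree with one-bit messages, Gubner \emph{et al.}~\cite{Gubner} prove that likelihood-ratio fusion drives the total error probability to zero, and Zhang \emph{et al.}~\cite{Zhang} show that this probability is $2^{-\Theta(\sqrt N)}$. Kanoria and Montanari \cite{KM} prove that the decay on regular trees is subexponential under all one-bit rules. Failures of the sensors alone are treated in \cite{Crummy}.

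The work closest to ours is that of Zhang, Chong, Pezeshki, Moran, and Howard \cite{Source}. There, a message from level $k$ is lost with a non-increasing probability $p_k$. A relay that hears two messages applies a likelihood-ratio test, and a relay that hears one forwards it. Their main result is that the error probability, averaged over the failures, remains $2^{-\Theta(\sqrt N)}$ exactly when $\log p_k^{-1}=\Omega(2^{k/2})$.\footnote{We write $\log$ for the logarithm to base 2, $\ln$ for the natural logarithm, and $x\wedge y$ for $\min(x,y)$.}

This condition is severe. In a network built from identical components, $p_k$ does not decrease at all. The result also leaves two questions unanswered. First, the average may be dominated by rare failure patterns, so it does not tell us how a typical damaged network performs. Second, it concerns one fusion rule. Better rules are not easy to design, because a relay cannot tell whether the bit it hears summarizes one sensor or a million.

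In this paper, we answer both questions for the model of \cite{Source}, in which a relay that has data always transmits one bit. Let $P_N$ be the total error probability given the failure pattern, and let $Z$ be the number of sensors that remain connected to the fusion center. We condition on $Z>0$ and assume that this event has probability bounded away from zero. We call a strategy \emph{informed} if its rules may depend on the whole pattern, and \emph{blind} if they are fixed in advance. Our results are as follows.
\begin{itemize}
\item No strategy has $\log P_N^{-1}$ larger than $O(\sqrt Z)$. For each target error probability, a blind strategy matches this bound in distribution, up to a polylogarithmic factor (Theorem~\ref{thm:outage}). For constant $p\in(0,1/2)$, this gives the exact exponents of the typical error probability, the outage probability, and the average error probability (Corollaries~\ref{cor:typical} and~\ref{cor:const}).
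\item Informed strategies attain the order $\sqrt{\EE Z}$ with probability arbitrarily close to one (Theorem~\ref{thm:informed}).
\item If $p_k$ is bounded away from zero, then every blind strategy, including node-dependent and non-monotone ones, falls short of $\sqrt{\EE Z}$ by a power of $\log N$ with probability tending to one (Theorem~\ref{thm:blind}). We do not determine the optimal power.
\item Blind strategies typically attain $\log P_N^{-1}=\Theta(\sqrt N)$ if $p_k=O(k^{-s})$ with $s>1$. No strategy does so if $\sum_kp_k=\infty$ (Theorem~\ref{thm:vanish}).
\end{itemize}

Several of our tools are classical. The bound $O(\sqrt Z)$ is a form of the length--width inequality of Moore and Shannon \cite{MS}, and a product of two error exponents is also the key quantity in \cite{KM}. Our constructions use probability amplification \cite{MS,Valiant}, the OR-of-ANDs structure of the tribes function \cite{BL}, and the device of cutting a rectangle across its longer side \cite{NA}. Recursions involving sums and minima on trees with \emph{random} gates are studied in \cite{HJ,AC}. Here the tree is random and the gates are optimized. The main new ingredient is the proof of Theorem~\ref{thm:blind}, which bounds the price of making the quality of a message predictable.

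\section{Problem Formulation}

The tree has height $h=\log N\geq2$. The sensors are at level $0$, and the fusion center, which we treat as the last relay, is at level $h$. Given the hypothesis $H_0$ or $H_1$, the sensor bits are independent, with Type~I error probability $\alpha_0>0$ and Type~II error probability $\beta_0>0$, where $\alpha_0+\beta_0<1$.

Each node at level $k<h$ suffers a \emph{local failure}, of the node itself or of its outgoing link, with probability $p_k<1$, independently of everything else. The set of local failures is the \emph{pattern}. A node is \emph{active} if it is a sensor or if it hears at least one child. A child is \emph{heard} if and only if it is active and has no local failure. In particular, a relay cannot use silence as a third symbol. As in \cite{Source}, the probability $q_k$ that a node at level $k$ is not heard satisfies
\[
q_0=p_0,\qquad q_{k+1}=q_k^2+p_{k+1}(1-q_k^2).
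\]

An active relay has three possible \emph{receptions}: both children, the first only, or the second only. Its fusion rule consists of a deterministic Boolean function of the bits heard, one for each reception. A \emph{strategy} assigns a rule to every relay. It may depend on $N$, $\alpha_0$, $\beta_0$, and $\{p_k\}$. An informed strategy may also depend on the pattern, whereas a blind strategy may not. A blind strategy is \emph{level-wise} if all relays at each level use the same rule.

Let $\alpha_v$ and $\beta_v$ be the Type~I and Type~II error probabilities of an active node $v$, given the pattern. We drop the subscript at the fusion center and put $P_N=\alpha+\beta$. These are random variables. For any quantity attached to a node, $\PP$ and $\EE$ refer to the pattern \emph{conditioned on that node being active}. The criterion used in \cite{Source} is $\EE P_N$.

An active node at level $k+1$ hears both children with probability
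\[
\pi_k=\frac{1-q_k}{1+q_k},
\]
and each of the other two receptions has probability $(1-\pi_k)/2$. A descendant is \emph{connected} to $v$ if every message on its path to $v$ is heard. Given which descendants at some level are connected, the patterns below them are independent, and each has the law of the pattern below an active node. We use this branching property throughout.

Put $m_k=\prod_{j<k}(1+\pi_j)$. A given descendant at level $j$ is connected to an active node at level $k$ with probability $2^{j-k}m_k/m_j$. Hence the number $Z$ of sensors connected to the fusion center has mean
\begin{equation}
m_h=\frac{N\prod_{k<h}(1-p_k)}{1-q_{h-1}^2}.
\label{eq:mean}
\end{equation}

We use two assumptions, with a constant $\delta\in(0,1/2]$:
\begin{itemize}
\item[(A1)] $\pi_k\geq\delta$ for all $k$.
\item[(A2)] $\pi_k\leq1-\delta$ for all $k$.
\end{itemize}
Assumption (A1) says that $\sup_kq_k<1$. It holds whenever $\limsup_kp_k<1/2$. Indeed, if $p_{k+1}\leq\bar p<1/2$ and $\bar p/(1-\bar p)\leq Q<1$, then $q_k\leq Q$ implies $q_{k+1}\leq Q$. Assumption (A2) holds whenever $\inf_kp_k>0$, because $q_k\geq p_k$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$ or on the strategy.

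\section{Evolution of the Error Probabilities in the Pruned Tree}

We first record the size of the pruned tree. Let $Z_{j,k}$ be the number of nodes at level $j$ that are connected to an active node at level $k$, so that $Z=Z_{0,h}$. For $p\in(0,1/2)$, define
\[
\gamma^*=\tfrac12\log(2-2p),\qquad d^*=\log\frac1{2p}.
\]

\begin{Proposition}\label{prop:size}
Suppose that (A1) holds, and let $M=m_k/m_j$.
\begin{itemize}
\item[i.] We have $\EE Z_{j,k}=M$ and $\EE Z_{j,k}^2\leq2M^2$. Moreover, $\PP(Z_{j,k}\leq n)\leq C(n/M)^c$ for all $n>0$, where $c$ and $C$ depend only on $\delta$.
\item[ii.] If $p_k=p\in(0,1/2)$, then $\pi_k\to1-2p$ geometrically, $m_h=\Theta(N^{2\gamma^*})$, and
$\PP(Z\leq n)=\Theta\big((n/m_h)^{d^*/(2\gamma^*)}\big)$ uniformly for $1\leq n\leq m_h$.
\end{itemize}
\end{Proposition}

Estimates of this kind are standard for branching processes (see, e.g., \cite{FW}). Appendix~A contains a short proof.

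Next we bound the error probabilities from below. Fix a strategy and a pattern. We attach an \emph{index pair} $(A,B)$ to each message. A sensor has the pair $(1,1)$, and the constant $0$ has the pair $(\infty,0)$. Complementing a message exchanges $A$ and $B$. For two messages with pairs $(A_1,B_1)$ and $(A_2,B_2)$, we set
\begin{align}
\text{OR:}\quad &A=A_1\wedge A_2, && B=B_1+B_2,\label{eq:or}\\
\text{XOR:}\quad &A=\max(A_1\wedge A_2,\,B_1\wedge B_2), && B=\max(A_1\wedge B_2,\,B_1\wedge A_2).\label{eq:xor}
\end{align}
A \emph{literal} is a received bit or its complement. Every Boolean function of at most two bits is a constant, a literal, an OR of two literals, the complement of such an OR, or an XOR of two literals. Thus every active node $v$ has a pair $(A_v,B_v)$. The pair is $(\infty,0)$, $(0,\infty)$, or a pair of positive integers. We define the \emph{area} $X_v=A_vB_v$, with the convention $0\cdot\infty=0$. Let $\theta=\alpha_0\wedge\beta_0<1/2$.

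\begin{Proposition}\label{prop:index}
For every strategy, pattern, and active node $v$, we have $\alpha_v\geq\theta^{A_v}$ and $\beta_v\geq\theta^{B_v}$. The area of a relay is at most the sum of the areas of the children it hears. Hence $X_v$ is at most the number of sensors connected to $v$.
\end{Proposition}

\begin{IEEEproof}
We show by induction that, under either hypothesis, a message equals $1$ with probability at least $\theta^A$ and equals $0$ with probability at least $\theta^B$. This is clear for sensors, constants, complements, OR, and XOR with a constant.

For the XOR of two non-constant messages, the probability of a $1$ is $x_1(1-x_2)+x_2(1-x_1)$, where $x_i\in[\theta^{A_i},1-\theta^{B_i}]$. This expression is smallest at a corner of the rectangle. At two corners it is at least $\theta^{A_1\wedge A_2}$ and $\theta^{B_1\wedge B_2}$, respectively, and at the other two it is at least $1/2$. The probability of a $0$ is handled by complementing one input.

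The area bound is immediate for \eqref{eq:or}. For \eqref{eq:xor}, checking the four possible choices in the maxima shows that
\begin{equation}
(A,B)\leq(A_i,B_i)\quad\text{or}\quad(A,B)\leq(B_i,A_i)\quad\text{coordinatewise, for some }i.
\label{eq:dom}
\end{equation}
So the area of an XOR is at most $\max(X_1,X_2)$.
\end{IEEEproof}

In particular, every strategy satisfies
\begin{equation}
\log P_N^{-1}\leq(A\wedge B)\log\theta^{-1}\leq\sqrt Z\,\log\theta^{-1}.
\label{eq:sqrt}
\end{equation}

Our blind strategies use four rules. The rules \emph{OR} and \emph{AND} act on whichever bits are heard, so they forward a single bit. The rule \emph{strict AND} sends $1$ only if it hears two ones, and \emph{strict OR} sends $0$ only if it hears two zeros. Complementing all bits exchanges OR with AND and strict AND with strict OR. We call this operation \emph{duality}.

Suppose that each active node at level $k$ holds a bit, determined by the pattern and the sensors below it, that equals $1$ with probability $x$. At the next level, this probability becomes
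\[
x+\pi_kx(1-x)\quad\text{under OR},\qquad \pi_kx^2\quad\text{under strict AND}.
\]
Both maps are increasing on $[0,1]$. The strict rule discards a lone message, and in return its map has no linear term.

\begin{Proposition}\label{prop:amp}
Suppose that (A1) holds, and fix $0<x<x'\leq1$. There is a constant $C=C(x,x',\delta)$ with the following property. For every $r\geq2$ and every starting level, some sequence of at most $C\log r$ levels of OR and strict AND maps $x$ to at most $2^{-r}$ and $x'$ to at least $3/4$. After $n$ further levels of OR, the two values are at most $2^{n-r}$ and at least $1-(1-\delta/2)^n$, respectively.
\end{Proposition}

\begin{IEEEproof}
Let $x$ and $x'$ now denote the current values, and put $\lambda=\ln(x'/x)$ and $s=\delta/12$. Use strict AND if $x'>s$, and OR otherwise. A strict AND doubles $\lambda$ and leaves $x'\geq\delta s^2$. An OR multiplies $x'$ by at least $1+\delta/2$, and it decreases $\lambda$ by
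\[
\ln\frac{1+\pi_k(1-x)}{1+\pi_k(1-x')}\leq x'-x\leq x'\lambda.
\]
A run of consecutive ORs therefore has bounded length, and the values of $x'$ to which it is applied sum to at most $s(1+2/\delta)\leq1/4$. Such a run retains at least $3/4$ of $\lambda$. Together with the strict AND that follows, it multiplies $\lambda$ by at least $3/2$.

Let $C'$ be a number of ORs that suffices to raise $x'$ from $\delta s^2$ to $3/4$. After $O(\log r)$ levels, ending with a strict AND, we have $\lambda\geq r+C'$. Now apply $C'$ ORs. Each at most doubles $x$, which proves the first claim. Each later OR multiplies $1-x'$ by $1-\pi_kx'\leq1-\delta/2$, which proves the second.
\end{IEEEproof}

\section{Error Probability Bounds and Optimal Decay Rates}

In this section, we first show that blind strategies nearly attain \eqref{eq:sqrt}. We then show that a polylogarithmic loss is the price of blindness. Last, we discuss failure probabilities that vanish.

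\subsection{Outage Bounds and Decay Rates}

For targets $a,b\geq1$, define the \emph{outage probability}
\[
\mathcal O(a,b)=\PP\big(\alpha>2^{-a}\text{ or }\beta>2^{-b}\big).
\]

\begin{Theorem}\label{thm:outage}
Every strategy, informed or blind, satisfies
\[
\mathcal O(a,b)\geq\PP\big(Z<ab/(\log\theta^{-1})^2\big).
\]
If (A1) holds, then there is a constant $C=C(\alpha_0,\beta_0,\delta)$ such that, for all $a,b\geq1$ and $r\geq h$, some level-wise blind strategy satisfies
\[
\mathcal O(a,b)\leq2\,\PP\big(Z<ab\,r^C\big)+2^{-r}.
\]
\end{Theorem}

\begin{IEEEproof}
The lower bound follows from Proposition~\ref{prop:index}. For the upper bound we use four stages, which end at levels $k_1$, $k_2$, $k_3$, and $h$.

\emph{Stage 1.} Apply the dual of Proposition~\ref{prop:amp} with $(x,x')=(\beta_0,1-\alpha_0)$. At a level $k_1=O(\log r)$ we obtain $\EE\beta_v\leq2^{-5r}$ and $\EE\alpha_v\leq1/4$. By Markov's inequality,
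\[
\PP(\beta_v>2^{-2r})\leq2^{-3r},\qquad\PP(\alpha_v\leq1/2)\geq1/2.
\]

\emph{Stage 2.} Use AND up to the first level $k_2$ at which $M=m_{k_2}/m_{k_1}\geq4(a+h)$. For a node $v$ at that level, let $S$ count the connected nodes $u$ at level $k_1$ with $\alpha_u\leq1/2$. Then $\alpha_v\leq2^{-S}$, $\EE S\geq M/2$, and $\EE S^2\leq2M^2$. Call $v$ \emph{strong} if $S\geq a+h$. By the Paley--Zygmund inequality, $v$ is strong with probability at least $1/32$.

\emph{Stage 3.} Apply Proposition~\ref{prop:amp} with $(x,x')=(31/32,1)$ and accuracy $2^{-3r}$, ending at $k_3=k_2+O(\log r)$. Given the pattern, a node at level $k_3$ computes a monotone function of the bits of its connected nodes at level $k_2$. We evaluate this function on two artificial inputs.

Call the node \emph{safe} if the function is $0$ when the strong nodes hold $0$ and all others hold $1$. This has probability at least $1-2^{-3r}$. By monotonicity, a safe node sends $1$ only if some strong node below it does.

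Call the node \emph{open} if the function is $1$ on the all-ones input. This has probability at least $3/4$. An open node sends $0$ only if some connected node at level $k_1$ does.

\emph{Stage 4.} Use OR at all remaining levels. Outside an event of probability at most $2N2^{-3r}\leq2\cdot2^{-2r}$, every connected node at level $k_3$ is safe, and every connected node $u$ at level $k_1$ has $\beta_u\leq2^{-2r}$. Then $\alpha\leq N2^{-a-h}=2^{-a}$. Also, each connected open node has Type~II error probability at most $N2^{-2r}\leq1/2$. Thus $\beta\leq2^{-U}$, where $U$ is the number of such nodes.

Let $Z'=Z_{k_3,h}$ and $n=2b+4r$. If $Z'\geq n$, then
\[
\PP(U<b\mid Z')\leq2^b\,\EE[2^{-U}\mid Z']\leq2^b(5/8)^{Z'}\leq2^{-2r}.
\]
Hence $\mathcal O(a,b)\leq\PP(Z'<n)+2^{-r}$. Since $\EE[Z\mid Z']=Z'm_{k_3}$, Markov's inequality gives
\[
\PP(Z'<n)\leq2\,\PP(Z<2nm_{k_3}).
\]
Finally, $m_{k_3}\leq8(a+h)2^{k_1+k_3-k_2}$, so $2nm_{k_3}\leq ab\,r^C$.

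If $k_3>h$, then the stages do not fit in the tree. In that case $ab\,r^C\geq2m_h$, and the claimed bound exceeds $1$.
\end{IEEEproof}

\begin{Corollary}\label{cor:typical}
Suppose that (A1) holds. There are level-wise blind strategies for which
\[
\PP\big(\log P_N^{-1}\geq\sqrt{m_h}/(\log N)^{C}\big)\to1.
\]
In particular, if $p_k=p\in(0,1/2)$, then these strategies have $\log\log P_N^{-1}/\log N\to\gamma^*$ in probability, and no strategies achieve a larger limit.
\end{Corollary}

\begin{IEEEproof}
Take $r=h$ and $a=b=\sqrt{m_h}/h^{C}$ in Theorem~\ref{thm:outage}, apply Proposition~\ref{prop:size}, and enlarge $C$. The converse follows from \eqref{eq:sqrt} and $\EE Z=m_h$.
\end{IEEEproof}

\begin{Corollary}\label{cor:const}
Suppose that $p_k=p\in(0,1/2)$. Fix $0<\gamma<\gamma^*$, and put $d(\gamma)=d^*(1-\gamma/\gamma^*)$. For large $N$,
\begin{align*}
cN^{-d(\gamma)}&\leq\min\PP\big(P_N>2^{-N^\gamma}\big)\leq N^{-d(\gamma)}(\log N)^C,\\
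cN^{-d^*}&\leq\min\EE P_N\leq N^{-d^*}(\log N)^C.
\end{align*}
The minima may be taken over informed, blind, or level-wise blind strategies.
\end{Corollary}

\begin{IEEEproof}
Both lower bounds follow from \eqref{eq:sqrt} and Proposition~\ref{prop:size}. For the second, note that $P_N\geq\theta$ when $Z=1$. For the upper bounds, use Theorem~\ref{thm:outage} with $r=h^2$, first with $a=b=N^\gamma+1$ and then with $a=b=h^2$. In the latter case, $\EE P_N\leq2^{1-h^2}+2\,\mathcal O(h^2,h^2)$.
\end{IEEEproof}

Let us compare this with the rule of \cite{Source}. Write $\bar\alpha_k$ and $\bar\beta_k$ for its average error probabilities at level $k$. It uses OR if $\bar\alpha_k\leq\bar\beta_k$, in which case the product $\bar\alpha_k\bar\beta_k$ is multiplied by
\[
(1+\pi_k(1-\bar\alpha_k))(1-\pi_k(1-\bar\beta_k))\geq1-\pi_k^2.
\]
The other case is dual. Hence that rule has $\EE P_N=\Omega(N^{\frac12\log(4p(1-p))})$, which is polynomially worse than the optimum for every $p\in(0,1/2)$. For $p=0.1$, its average error probability decays no faster than $N^{-0.74}$. The optimal average is about $N^{-2.32}$, and the optimal typical value is about $2^{-N^{0.42}}$.

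\subsection{The Cost of Not Knowing the Failure Pattern}

For informed strategies, the logarithmic factor in Corollary~\ref{cor:typical} disappears.

\begin{Theorem}\label{thm:informed}
Suppose that (A1) holds. For every $\epsilon>0$, there are $c>0$ and informed strategies such that, for large $N$,
\[
\PP\big(\log P_N^{-1}\geq c\sqrt{m_h}\big)\geq1-\epsilon.
\]
\end{Theorem}

Appendix~B contains the proof. By \eqref{eq:sqrt}, the order $\sqrt{m_h}$ is optimal. Our main converse states that blind strategies cannot reach it.

\begin{Theorem}\label{thm:blind}
Suppose that (A1) and (A2) hold. There is a constant $\kappa=\kappa(\delta)>0$ such that every blind strategy satisfies
\[
\PP\big(\log P_N^{-1}\geq\sqrt{m_h}/(\log N)^{\kappa}\big)\leq C(\log N)^{-\kappa}.
\]
\end{Theorem}

The idea is as follows. A strategy that preserves area must consist mostly of long runs of ORs or of ANDs. A long run of ORs retains only the smallest index $A$ among very many inputs, so it needs inputs for which $A$ is almost never small. Such inputs can be produced only by giving up area. The next proposition makes this last statement precise.

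\begin{Proposition}\label{prop:sharp}
Suppose that (A1) and (A2) hold. There are $\tau\in(0,1]$ and $K\geq1$, depending only on $\delta$, with the following property. Let $f(\epsilon)=(2+\ln(1/\epsilon))^{-\tau}$, with $f(0)=0$. Under a blind strategy, let $(A,B)$ be the pair of a message at level $k$ or of its complement. Then, for all $a\in(0,\infty]$,
\[
\EE[(A\wedge a)B]\leq Km_k\Big(f\big(\PP(A<a)\big)+(m_k/a^2)^\tau\Big).
\]
\end{Proposition}

Appendix~C contains the proof.

To describe the runs, we \emph{normalize} the strategy. Working upward, whenever the two-input function of a relay is the complement of an OR of two literals, we complement the output of that relay for all three receptions and compensate in the rule of its parent. This changes neither $X_v$ nor $A_v\wedge B_v$ at any node, and it turns runs of ANDs into runs of ORs. We call a relay \emph{plain} if its normalized rule is OR, that is, if it sends the OR of the uncomplemented bits it hears.

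The \emph{efficiency} of a node $v$ at level $k$ is $e_v=\EE X_v/m_k\in[0,1]$. Let $\xi_k$ be the average of $e_v\one\{v\text{ is not plain}\}$ over all nodes at level $k$.

\begin{Proposition}\label{prop:plain}
Suppose that (A1) and (A2) hold. Every normalized blind strategy satisfies $\sum_{k=1}^h\xi_k\leq Ch^{65/66}$.
\end{Proposition}

Appendix~D contains the proof.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:blind}]
Normalize the strategy. Put $Y_v=X_v\log(A_v\wedge B_v)$, with $Y_v=0$ if $X_v=0$. We claim that
\begin{equation}
Y_v\leq\sum_{i\text{ heard}}Y_i+G_v,\qquad G_v=\min(X_v,2A_v^2).
\label{eq:growth}
\end{equation}
By \eqref{eq:dom}, the only case to check is an OR of two non-constant literals. In the notation of \eqref{eq:or},
\[
Y_v=\sum_{i=1}^2AB_i\log(A\wedge B_i)+\sum_{i=1}^2AB_i\log\frac{A\wedge B}{A\wedge B_i}.
\]
The first sum is at most $Y_1+Y_2$. The second is at most $\sum_iAB_i\log(B/B_i)\leq AB$. Moreover, its $i$th term vanishes if $B_i\geq A$, and is otherwise at most $AB_i\log(A/B_i)\leq A^2$. This proves \eqref{eq:growth}.

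Let $g_k\leq1$ be the average of $\EE G_v/m_k$ over level $k$. Sensors have $Y_v=0$, so at the fusion center
\begin{equation}
\EE Y\leq m_h\sum_{k=1}^hg_k.
\label{eq:Ysum}
\end{equation}

Fix an integer $T\geq1$ and a node $v$ at level $k>T$. Put $j=k-T$ and $\eta=(1+\delta)^{-T/2}$, so that $m_j/\eta\leq\eta m_k$. Descend from $v$ through connected nodes, stopping at level $j$ or at the first non-plain node above it, which may be $v$ itself. Let $\mathcal I$ be the set of nodes reached at level $j$, and let $\mathcal S$ be the set of the other stopping nodes. Then $A_v$ is the minimum of $A_u$, and $B_v$ is the sum of $B_u$, over $u\in\mathcal I\cup\mathcal S$. Hence
\[
X_v\leq\sum_{u\in\mathcal S}X_u+\sum_{i\in\mathcal I}A_vB_i.
\]

For each node $i$ at level $j$, choose $a_i\in[0,\infty]$ with $\PP(A_i<a_i)\leq\eta\leq\PP(A_i\leq a_i)$. List the nodes of $\mathcal I$ in order of increasing $a_i$, breaking ties in a fixed way. Call $i$ \emph{exceptional} if $A_{i'}>a_{i'}$ for every earlier node $i'$ in the list. If $i$ is not exceptional, then $A_v\leq A_i\wedge a_i$. Separating the case $A_v^2\leq m_j/\eta$, we obtain
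\begin{equation}
G_v\leq\frac{2m_j}\eta+\sum_{u\in\mathcal S}X_u+\sum_{i\text{ exceptional}}X_i+\sum_{i\in\mathcal I:\ a_i^2>m_j/\eta}(A_i\wedge a_i)B_i.
\label{eq:block}
\end{equation}

The mean of the first sum, averaged over $v$ at level $k$, is at most $m_k\sum_{d=0}^{T-1}\xi_{k-d}$. Given $\mathcal I$, the $n$th node of the list is exceptional with probability at most $(1-\eta)^{n-1}$, independently of its own pair. So the second sum has mean at most $m_j/\eta$. By Proposition~\ref{prop:sharp}, each term of the third sum has conditional mean at most $Km_j(f(\eta)+\eta^\tau)$, and $\EE|\mathcal I|\leq m_k/m_j$. Therefore, \eqref{eq:block} gives
\[
g_k\leq3\eta+K(f(\eta)+\eta^\tau)+\sum_{d=0}^{T-1}\xi_{k-d}\leq CT^{-\tau}+\sum_{d=0}^{T-1}\xi_{k-d}.
\]

Take $T=\lceil h^{1/132}\rceil$ and $\kappa=\tau/396$. By \eqref{eq:Ysum} and Proposition~\ref{prop:plain},
\[
\EE Y\leq m_h\big(T+ChT^{-\tau}+CTh^{65/66}\big)\leq Cm_hh^{1-3\kappa}.
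\]
If $\log P_N^{-1}\geq\sqrt{m_h}h^{-\kappa}$, then \eqref{eq:sqrt} gives $A\wedge B\geq c\sqrt{m_h}h^{-\kappa}$. Since $m_h\geq(1+\delta)^h$, this implies $Y\geq cm_hh^{1-2\kappa}$ for large $h$. Markov's inequality completes the proof, after enlarging $C$ to cover small $h$.
\end{IEEEproof}

For constant $p\in(0,1/2)$, the best typical value of $\log P_N^{-1}$ is therefore $\Theta(N^{\gamma^*})$ for informed strategies and $N^{\gamma^*}/(\log N)^{\Theta(1)}$ for blind ones.

\subsection{Discussion on Vanishing Failure Probabilities}

We return to the question of \cite{Source}: how fast must $p_k$ vanish for the failure-free rate $\sqrt N$ to survive? For a typical pattern, the boundary among power laws lies at $1/k$.

\begin{Theorem}\label{thm:vanish}
Suppose that (A1) holds.
\begin{itemize}
\item[i.] If $\sum_kp_k=\infty$, then $\PP(\log P_N^{-1}\geq c\sqrt N)\to0$ for every $c>0$ and all strategies.
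\item[ii.] If $\sum_kp_k<\infty$, then for every $\epsilon>0$ there are $c>0$ and informed strategies with $\PP(\log P_N^{-1}\geq c\sqrt N)\geq1-\epsilon$ for large $N$.
\item[iii.] If $p_k=O(k^{-s})$ for some $s>1$, then there are $c>0$ and level-wise blind strategies with $\PP(\log P_N^{-1}\geq c\sqrt N)\to1$.
\end{itemize}
\end{Theorem}

By \eqref{eq:mean}, $m_h=\Theta(N)$ if $\sum_kp_k<\infty$, and $m_h=o(N)$ otherwise. Thus part~i follows from \eqref{eq:sqrt}, and part~ii follows from Theorem~\ref{thm:informed}. Part~iii requires a construction with no logarithmic loss, which we give in Appendix~E.

\section{Concluding Remarks}

A balanced binary relay tree with a constant failure probability $p\in(0,1/2)$ still obeys a square-root law, with the number of sensors replaced by the number that remain connected. Relays that know the failure pattern typically attain this law up to a constant factor. Relays that do not know it attain the law up to a power of $\log N$, by sometimes discarding a lone message, and they cannot avoid losing such a power.

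Several questions remain. Our upper and lower bounds on the power of $\log N$ are far apart. We do not know whether $\sum_kp_k<\infty$ suffices for blind strategies in Theorem~\ref{thm:vanish}. Trees of larger degree and larger message alphabets, including the deliberate use of silence, need a replacement for the area bound. Links that flip bits raise a different question, because they impose an error floor and a noise threshold even on an intact tree \cite{Unger}.

\appendices

\section{Proof of Proposition \ref{prop:size}}

For part~i, we may renumber the levels so that $j=0$. Write $Z_k=Z_{0,k}$. The branching property gives $\EE Z_k=m_k$ and
\[
\EE Z_{k+1}^2=(1+\pi_k)\EE Z_k^2+2\pi_km_k^2.
\]
Since $1+2\pi_k\leq(1+\pi_k)^2$, induction gives $\EE Z_k^2\leq2m_k^2$.

The tail bound is trivial unless $1\leq n\leq m_k$. In that case, put $x_i=\EE(1-\frac1{2n})^{Z_i}$. Then
\[
\PP(Z_k\leq n)\leq2x_k,\qquad x_{i+1}=x_i(1-\pi_i+\pi_ix_i).
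\]
Let $l$ be the first level with $m_l\geq n$, so that $m_l\leq2n$. By the Paley--Zygmund inequality, $\PP(Z_l\geq n/2)\geq1/8$. Thus $x_l\leq1-(1-\exp(-1/4))/8\leq39/40$, and $x_i\leq(1-\delta/40)^{i-l}$ for $i\geq l$. Since $2^{k-l}\geq m_k/(2n)$, part~i follows.

For constant $p$, the sequence $q_k$ increases to $q=p/(1-p)$, and $q-q_{k+1}\leq2p(q-q_k)$. Hence $1-\pi_k$ increases to $2p$ geometrically fast. It follows that $m_k=\Theta((2-2p)^k)$ and $\prod_{i=l}^{h-1}(1-\pi_i)=\Theta((2p)^{h-l})$, uniformly in $l$. Because $\sum_{i\geq l}x_i\leq C$, we have
\[
x_h\leq\prod_{i=l}^{h-1}(2p+x_i)\leq C(2p)^{h-l}\leq C(n/m_h)^{d^*/(2\gamma^*)}.
\]

For the matching lower bound, let $l'$ be the last level with $2m_{l'}\leq n$, or $l'=0$ if $n<2$. With probability $\Theta((2p)^{h-l'})$, only one node at level $l'$ is connected. Given this event, $Z\leq n$ with probability at least $1/2$. Since $m_{l'}=\Theta(n)$, part~ii follows.

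\section{Proof of Theorem \ref{thm:informed}}

Let $J\geq1$ be a constant to be chosen. Call a node \emph{good} if both of its error probabilities are at most $2^{-13J^3}$. By Proposition~\ref{prop:amp} and Markov's inequality, we can choose a level $k_0$ and rules up to it such that an active node at level $k_0$ is good with probability at least $1-1/J$.

Give the good nodes at level $k_0$ weight $1$ and the others weight $0$. Above that level, let $W_1$ and $W_2$ be the weights of the children of a node, counting an unheard child as $0$. If $W_1\wedge W_2\geq(W_1+W_2)^{3/4}/J$, then the node \emph{merges} and has weight $W_1+W_2$. Otherwise it has weight $\max(W_1,W_2)$ and forwards the bit of the heavier child.

Put $\lambda(W)=1+12J^2W^{-1/12}$. We claim that if a node $v$ has weight $W\geq1$, and if $ab=W$ with $a,b\geq W^{1/3}/J$, then the merging nodes in its subtree can be given rules such that
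\begin{equation}
\alpha_v\leq2^{-\lambda(W)a},\qquad\beta_v\leq2^{-\lambda(W)b}.
\label{eq:rect}
\end{equation}
At level $k_0$ this holds because $a,b\leq J$. It passes unchanged through a forwarding node.

At a merging node, assume by duality that $a\geq b$. Use AND, and give child $i$ the targets $(s_ia,b)$, where $s_i=W_i/W\ge W^{-1/4}/J$. These targets are admissible, since $b\geq W_i^{1/3}/J$ and
\[
s_ia\geq s_iW^{1/2}=W_i^{1/3}s_i^{2/3}W^{1/6}\geq W_i^{1/3}/J.
\]
The Type~I error probabilities multiply, and $\lambda(W_i)\geq\lambda(W)$, so the first bound in \eqref{eq:rect} holds. The Type~II error probabilities at most add, and
\[
b\big(\lambda(W_i)-\lambda(W)\big)\geq\frac{W^{1/3}}J\cdot J^2W^{-13/12}(W-W_i)\geq1.
\]
So the second bound holds as well.

Now let $W$ be the weight of the fusion center, and put $Z'=Z_{k_0,h}$ and $M=m_h/m_{k_0}$. Weight is lost only at nodes that are not good and at nodes that do not merge. By Jensen's inequality,
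\[
\EE(Z'-W)\leq\frac MJ+\frac1J\sum_{k=k_0+1}^h\frac{m_h}{m_k}\Big(\frac{m_k}{m_{k_0}}\Big)^{3/4}\leq\frac{CM}J,
\]
where $C$ depends only on $\delta$. By Proposition~\ref{prop:size}, there is $\rho=\rho(\epsilon,\delta)>0$ with $\PP(Z'\leq2\rho M)\leq\epsilon/2$. Choose $J\geq2C/(\epsilon\rho)$. Then $W\geq\rho M$ with probability at least $1-\epsilon$. Taking $a=b=\sqrt W$ in \eqref{eq:rect} gives $\log P_N^{-1}\geq\sqrt W-1$. Since $k_0$ does not depend on $N$, the theorem follows.

\section{Proof of Proposition \ref{prop:sharp}}

Choose $\tau\in(0,1]$ with $4^\tau\leq1+\delta/8$. The function $f$ is increasing and concave on $[0,1]$. It satisfies $f(\epsilon^{1/4})\leq4^\tau f(\epsilon)$, and both $f'(\epsilon)$ and $f(\epsilon)/\epsilon^{1/4}$ tend to infinity as $\epsilon\to0$. We fix $\epsilon_0>0$ small enough, in terms of $\delta$, for the estimates below. We then take $K\geq1$ with $K\min(f(\epsilon_0),\epsilon_0^\tau)\geq1$.

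It suffices to treat finite $a$, as $a=\infty$ follows by taking a limit. The left-hand side is at most $\EE X\leq m_k$. So the claim holds if $\PP(A<a)>\epsilon_0$ or $m_k/a^2>\epsilon_0$. This covers level $0$.

Assume the claim at level $k$, and consider a message at level $k+1$ or its complement. We may suppose that
\[
\epsilon=\PP(A<a)\leq\epsilon_0,\qquad\zeta=m_{k+1}/a^2\leq\epsilon_0.
\]
Write $\pi=\pi_k$. Let $\epsilon_{12}$, $\epsilon_1$, and $\epsilon_2$ be the probabilities of $\{A<a\}$ given that both children, only child 1, and only child 2 are heard. Then
\[
\epsilon=\pi\epsilon_{12}+\tfrac{1-\pi}2(\epsilon_1+\epsilon_2),\qquad\epsilon_{12},\epsilon_1,\epsilon_2\leq2\epsilon/\delta.
\]
If only child $i$ is heard, then the output is a constant or a literal. The conditional mean of $(A\wedge a)B$ is zero in the first case, and at most $Km_k(f(\epsilon_i)+\zeta^\tau)$ in the second.

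If both children are heard, then the output is the OR, XOR, or AND of two literals $z_1$ and $z_2$. In the case of OR, we also allow $z_i$ to be a constant, which covers the remaining Boolean functions. Let $(A_i,B_i)$ and $X_i$ be the pair and the area of $z_i$. The two pairs are independent.

\emph{Case I: OR or XOR.} Put $x_i=\PP(A_i<a)$. We show that the literals can be chosen so that
\begin{gather}
x_1+x_2\leq(1+\delta/2)\epsilon_{12},\label{eq:c1}\\
(A\wedge a)B\leq\sum_{i=1}^2(A_i\wedge a)B_i+\one\{A_2<a\}X_1+\one\{A_1<a\}X_2.\label{eq:c2}
\end{gather}
For OR, \eqref{eq:c2} is immediate, and \eqref{eq:c1} follows from $\epsilon_{12}=x_1+x_2-x_1x_2$ and $x_i\leq\epsilon_{12}$.

For XOR, put $y_i=\PP(B_i<a)$. Markov's inequality gives $\PP(A_i\geq a,\,B_i\geq a)\leq\zeta$, so $x_i+y_i\geq1-\zeta$. Complementing both literals does not change the XOR, so we may assume that $y_1\geq1/3$. By \eqref{eq:xor}, the event $\{A<a\}$ contains both $\{A_1<a,\,B_2<a\}$ and $\{B_1<a,\,A_2<a\}$. We obtain in turn $x_2\leq3\epsilon_{12}$, $y_2\geq1/3$, and $x_1\leq3\epsilon_{12}$. Therefore
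\[
\epsilon_{12}\geq x_1y_2+y_1x_2-x_1x_2\geq(x_1+x_2)(1-\zeta-6\epsilon_{12}),
\]
which gives \eqref{eq:c1}. For \eqref{eq:c2}, suppose by symmetry that $B=A_1\wedge B_2$. If $A_2\geq a$ or $A=A_1\wedge A_2$, then $(A\wedge a)B\leq(A_2\wedge a)B_2$. Otherwise $A_2<a$ and $A\leq B_1$, so $(A\wedge a)B\leq X_1$.

Apply the induction hypothesis to \eqref{eq:c2}, and add the contributions of the other two receptions. The values $f(x_1)$, $f(x_2)$, $f(\epsilon_1)$, and $f(\epsilon_2)$ appear with weights $\pi$, $\pi$, $\frac{1-\pi}2$, and $\frac{1-\pi}2$, which sum to $1+\pi$. Put $\rho=(1+\delta/2)/(1+\delta)<1$. Jensen's inequality and \eqref{eq:c1} give
\[
\EE[(A\wedge a)B]\leq Km_{k+1}\big(f(\rho\epsilon)+\zeta^\tau\big)+2\epsilon m_k.
\]
This suffices, because for $0<\epsilon\leq\epsilon_0$ we have $f(\epsilon)-f(\rho\epsilon)\geq(1-\rho)\epsilon f'(\epsilon)\geq2\epsilon$.

\emph{Case II: AND.} Now $A=A_1+A_2$ and $B=B_1\wedge B_2$, so $\PP(A_1<a/2)\PP(A_2<a/2)\leq\epsilon_{12}$. By symmetry, assume that $\PP(A_2<a/2)\leq\sqrt{\epsilon_{12}}\leq\epsilon^{1/4}$. For $0<a'\leq a$, considering the cases $A_2\geq a'$ and $A_2<a'$ gives
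\begin{equation}
(A\wedge a)B\leq\frac a{a'}(A_2\wedge a')B_2+\one\{A_2<a'\}X_1.
\label{eq:c3}
\end{equation}
By Markov's inequality, $\PP(B_2\geq a)\leq\epsilon^{1/4}+2\zeta\leq1/2$. Hence the output when only child 2 is heard cannot be the complement of $z_2$, since that would force $\epsilon_2\geq1/2$. Two possibilities remain.
\begin{itemize}
\item That output is $z_2$. Then $\PP(A_2<a)=\epsilon_2$, and we use \eqref{eq:c3} with $a'=a$. Over the three receptions, the induction hypothesis is applied with total weight at most $1$.
\item That output is a constant. Then it contributes nothing, and we use \eqref{eq:c3} with $a'=a/2$. The total weight is at most $2\pi+(1-\pi)/2$.
\end{itemize}
By (A1) and (A2), the total weight is at most $1+\pi-\delta/2$ in both cases. Every probability to which $f$ is applied is at most $\epsilon^{1/4}$, and $m_k/a'^2\leq4\zeta$. Hence
\[
\EE[(A\wedge a)B]\leq4^\tau(1+\pi-\delta/2)Km_k\big(f(\epsilon)+\zeta^\tau\big)+\epsilon^{1/4}m_k.
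\]
Since $4^\tau(1+\pi-\delta/2)\leq1+\pi-\delta/4$ and $\epsilon^{1/4}\leq\delta f(\epsilon)/4$, the induction is complete.

\section{Proof of Proposition \ref{prop:plain}}

For a relay $u$ at level $k$ with children 1 and 2, define the \emph{loss} $L_u=\sum_{i\text{ heard}}X_i-X_u\geq0$. Its normalized mean is
\[
\Delta_u=\frac{\EE L_u}{m_k}=\frac{e_1+e_2}2-e_u.
\]
Let $w$ be a node at level $k\geq4$. Let $\mathcal N_w$ consist of the 15 nodes at depths $0$ to $3$ below $w$, and let $e_{\min}$ be the smallest efficiency among the 16 nodes at depth 4. We first prove that
\begin{equation}
\sum_{u\in\mathcal N_w}\Delta_u\geq c\,e_{\min}^{33}\qquad\text{if a child of $w$ is not plain.}
\label{eq:local}
\end{equation}

Fix the pairs of the 16 bottom nodes, and suppose that their smallest area $x$ is positive. A \emph{configuration} is a choice of reception at each node of $\mathcal N_w$. It determines a pair at every node of $\mathcal N_w$. We claim that some configuration has $L_u\geq x/10$ at some node. Suppose not.

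Working upward, we see that every node of $\mathcal N_w$ has area at least $x$ in every configuration, that its one-input functions are literals, and that its two-input function is an OR of two literals. Indeed, any other normalized function loses at least the area of one child, while an OR retains at least the smaller of the two areas.

At a node $u\in\mathcal N_w$, let $(A_1',B_1')$ and $(A_2',B_2')$ be the pairs of the literals in its OR. If both children are heard and $A_1'\geq A_2'$, then $L_u=X_1(1-A_2'/A_1')$. So $A_1'$ and $A_2'$ always agree within a factor $10/9$. The configurations in the two subtrees can be chosen separately. Hence each $A_i'$ is \emph{pinned}, meaning that its largest value over all configurations is less than $5/4$ times its smallest.

On the other hand, the area of each $u\in\mathcal N_w$ varies by a factor of at least $1.9$. To see this, compare hearing both children with hearing only the child of smaller area. So if one coordinate of $u$ is pinned, then the other varies by a factor of at least $3/2$.

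Now let $u$ be at depth 1 or 2. Its children lie in $\mathcal N_w$, so $B_1'$ and $B_2'$ each vary by a factor of at least $3/2$, and so does their sum. Thus $B_u$ is not pinned. The parent of $u$ must therefore use the uncomplemented message of $u$ in its OR, and $A_u$ is pinned. When only child $i$ is heard, $A_u$ equals $A_i'$ or $B_i'$, according to the rule, and only the former is pinned. So the one-input functions of $u$ are the literals in its OR. Combining these conclusions at depths 1 and 2 shows that both children of $w$ are plain. This contradiction proves the claim.

Sample the 16 bottom pairs and the 15 receptions independently, each from its law at an active node. Every node of $\mathcal N_w$ then has its correct law. By Propositions~\ref{prop:size} and~\ref{prop:index} and the Paley--Zygmund inequality, each bottom area is at least $e_{\min}m_{k-4}/2$ with probability at least $e_{\min}^2/8$. Each configuration has probability at least $(\delta/2)^{15}$. Hence
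\[
\sum_{u\in\mathcal N_w}\EE L_u\geq\Big(\frac{e_{\min}^2}8\Big)^{16}\Big(\frac\delta2\Big)^{15}\frac{e_{\min}m_{k-4}}{20}.
\]
Since $m_k\leq16m_{k-4}$, this proves \eqref{eq:local}.

Next, define
\[
D_u=\frac{e_1^2+e_2^2}2-e_u^2\geq\frac{(e_1-e_2)^2}4+\Delta_u^2,\qquad D_w^*=\sum_{u\in\mathcal N_w}D_u\leq15.
\]
Then $\Delta_u\leq\sqrt{D_u}$ and $|e_i-e_u|\leq2\sqrt{D_u}$. If $v$ is a non-plain child of $w$, then \eqref{eq:local} gives
\[
e_v\leq e_{\min}+10\sqrt{D_w^*}\leq C(D_w^*)^{1/66}.
\]
The level averages of $D_u$ telescope, and their sum is at most $1$. So the level averages $\bar D_k$ of $D_w^*$ satisfy $\sum_{k=4}^h\bar D_k\leq15$. Levels $1$, $2$, and $h$ contribute at most $3$ to $\sum_k\xi_k$. Two applications of Jensen's inequality now give
\[
\sum_{k=1}^h\xi_k\leq3+C\sum_{k=4}^h\bar D_k^{1/66}\leq Ch^{65/66}.
\]

\section{Proof of Theorem \ref{thm:vanish}, Part iii}

We may assume that $s=1+3\sigma$ with $0<\sigma\leq1/3$. Since $q_{k+1}\leq(\sup_jq_j)q_k+p_{k+1}$, we have $1-\pi_k\leq2q_k\leq Ck^{-s}$ for $k\geq1$.

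Fix a large constant $k_0$. Starting from $h'=h$, mark off two runs of $\lfloor h'/4\rfloor$ levels each below level $h'$. Replace $h'$ by the bottom of the lower run, and repeat until $h'\in[k_0,2k_0)$. A run that starts at level $k$ then has length $T\in[k/5,k/2]$. In each pair, the lower run will be of AND type, and the upper run will be its dual.

At the starting level $k$ of each run of AND type, we maintain the conditions
\begin{equation}
\PP(\alpha_v>2^{-a})\leq k^{-\sigma},\qquad\PP(\beta_v>2^{-b})\leq4^{-k},\qquad a\geq1,\quad b\geq k^2.
\label{eq:inv}
\end{equation}
To start, use the dual of Proposition~\ref{prop:amp} with $r=k^3$, followed by AND up to the first starting level $k$. This gives $\EE\beta_v\leq2^{k-k^3}$ and $\EE\alpha_v\leq(1-\delta/2)^{k-C\log k}$. So \eqref{eq:inv} holds with $a=1$ and $b=k^2$.

Given \eqref{eq:inv}, choose $j$ with $k^{1+\sigma}\leq2^j<2k^{1+\sigma}$. Use AND for $T-j$ levels and then strict AND for $j$ levels. Consider a node $v$ at level $k'=k+T$. Call it \emph{complete} if all $2^j-1$ strict nodes in this part of its subtree hear both children. This fails with probability at most $C2^jk^{-s}\leq Ck^{-2\sigma}$. A complete node sends the AND of its connected inputs at level $k$. Hence, with $b'=b-T$,
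\[
\PP(\beta_v>2^{-b'})\leq Ck^{-2\sigma}+2^T4^{-k}\leq k'^{-\sigma}.
\]

If $v$ is not complete, then it sends $0$, and $\alpha_v=0$. If it is complete, consider the $2^j$ subtrees below the strict levels. Write $2^{T-j}(1-F_i)$ for the number of connected inputs $u$ in the $i$th subtree with $\alpha_u\leq2^{-a}$. The variables $F_i\in[0,1]$ are independent, and $\EE F_i\leq k^{-\sigma}+CTk^{-s}\leq2k^{-\sigma}$. Since $2^{F_i}\leq1+F_i$,
\[
\PP\Big(\sum_iF_i>9k\Big)\leq2^{-9k}\exp(2^{j+1}k^{-\sigma})\leq2^{-9k}\exp(4k)\leq2^{-3k}\leq4^{-k'}.
\]
Therefore $\PP(\alpha_v>2^{-a'})\leq4^{-k'}$, where $a'=2^T(1-9k^{-\sigma})a$. For large $k_0$ we also have $a'\geq k'^2$ and $b'\geq(1-9k^{-\sigma})b\geq1$. So the dual of \eqref{eq:inv} holds at level $k'$, and the construction continues.

The two types of run have the same total length, which is at least $h/2-k_0$. The starting levels grow geometrically, so the product of the factors $1-9k^{-\sigma}$ is bounded away from zero. At the fusion center we thus obtain $\alpha,\beta\leq2^{-c\sqrt N}$ with probability at least $1-h^{-\sigma}-4^{-h}$.

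\begin{thebibliography}{99}

\bibitem{Tenney} R.~R. Tenney and N.~R. Sandell, ``Detection with distributed sensors,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~17, no.~4, 1981.

\bibitem{Tay1} W.~P. Tay, J.~N. Tsitsiklis, and M.~Z. Win, ``Data fusion trees for detection: Does architecture matter?'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~9, 2008.

\bibitem{Tay2} W.~P. Tay, J.~N. Tsitsiklis, and M.~Z. Win, ``On the impact of node failures and unreliable communications in dense sensor networks,'' \emph{IEEE Trans. Signal Process.}, vol.~56, no.~6, 2008.

\bibitem{Gubner} J.~A. Gubner, E.~K.~P. Chong, and L.~L. Scharf, ``Aggregation and compression of distributed binary decisions in a wireless sensor network,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2009.

\bibitem{Zhang} Z.~Zhang, A.~Pezeshki, W.~Moran, S.~D. Howard, and E.~K.~P. Chong, ``Error probability bounds for balanced binary relay trees,'' arXiv:1105.1187, 2011.

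\bibitem{KM} Y.~Kanoria and A.~Montanari, ``Subexponential convergence for information aggregation on regular trees,'' arXiv:1104.2939, 2011.

\bibitem{Crummy} Z.~Zhang, A.~Pezeshki, W.~Moran, S.~D. Howard, and E.~K.~P. Chong, ``Error probability bounds for binary relay trees with crummy sensors,'' arXiv:1106.0061, 2011.

\bibitem{Source} Z.~Zhang, E.~K.~P. Chong, A.~Pezeshki, W.~Moran, and S.~D. Howard, ``Detection performance in balanced binary relay trees with node and link failures,'' arXiv:1206.0244, 2012.

\bibitem{MS} E.~F. Moore and C.~E. Shannon, ``Reliable circuits using less reliable relays,'' \emph{J. Franklin Inst.}, vol.~262, 1956.

\bibitem{Valiant} L.~G. Valiant, ``Short monotone formulae for the majority function,'' \emph{J. Algorithms}, vol.~5, no.~3, 1984.

\bibitem{BL} M.~Ben-Or and N.~Linial, ``Collective coin flipping, robust voting schemes and minima of Banzhaf values,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 1985.

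\bibitem{NA} H.~Nagamochi and Y.~Abe, ``An approximation algorithm for dissecting a rectangle into rectangles with specified areas,'' \emph{Discrete Appl. Math.}, vol.~155, no.~4, 2007.

\bibitem{HJ} B.~M. Hambly and J.~Jordan, ``A random hierarchical lattice: The series-parallel graph and its properties,'' \emph{Adv. Appl. Probab.}, vol.~36, no.~3, 2004.

\bibitem{AC} A.~Auffinger and D.~Cable, ``Pemantle's min-plus binary tree,'' arXiv:1709.07849, 2017.

\bibitem{FW} K.~Fleischmann and V.~Wachtel, ``Lower deviation probabilities for supercritical Galton--Watson processes,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~43, no.~2, 2007.

\bibitem{Unger} F.~Unger, ``Noise threshold for universality of 2-input gates,'' arXiv:0711.0351, 2007.

\end{thebibliography}

\end{document}
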